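\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\oo}{\mathcal{O}}
\newcommand{\ffp}{\mathbf{f}_+}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\title{Smallest Integer Regular Simplexes and Their Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error bound for a regular simplex gradient is proportional to the radius of the simplex, and when the sample points are confined to a mesh this radius cannot be made arbitrarily small. In this work we ask how small a regular $n$-simplex with vertices in $\Z^n$ can be. For every even $n$ for which one exists, we show that the least squared edge length is exactly $2(\sqrt{n+1}-1)$. The radius is then of order $n^{1/4}$, whereas aligned and Hadamard simplexes have radius of order at least $n^{1/2}$, and the simplex gradient can be computed in $\oo(n\log n)$ operations with $\oo(n)$ storage. For odd $n$, write $n+1=\delta\sigma^2$ with $\delta$ even and as small as possible. We show that the least squared edge length lies between $2\delta(\sigma-1)$ and $\oo(\delta\sigma^{3/2})$, and we determine exactly when the lower bound is attained.
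\end{abstract}

\section{Introduction}\label{S_Intro}

Many derivative free optimization algorithms evaluate the objective function only at the points of a mesh $\Delta\Z^n$. Sometimes the mesh belongs to the algorithm, and sometimes it is imposed because the variables can only be set to a fixed resolution. In either case, a simplex used to estimate a gradient must have its vertices on the mesh.

Regular simplexes are convenient for estimating gradients. Coope and Tappenden \cite{CT} showed that the gradient $g$ of a suitably aligned regular simplex costs $\oo(n)$ operations, and that of any regular simplex $\oo(n^2)$. They also proved that
\begin{equation}\label{E_CT}
 \|\nabla f(x_0)-g\|_2\le \tfrac12 Lh\sqrt n ,
\end{equation}
where $x_0$ is the centroid, $h$ is the radius, and $L$ is a Lipschitz constant for $\nabla f$ on an open domain containing the ball $B(x_0;h)$. Since \eqref{E_CT} is invariant under rotations, it holds for every orientation. Two further observations in \cite{CT} motivate the present work. The first is that the aligned simplex can be scaled to have integer vertices when $n+1$ is a square. The second is that $f(x_0)$ does not enter the gradient, so there is no reason to put the centroid on the mesh. It is then natural to ask \emph{how small a regular simplex with integer vertices can be, and whether the smallest one still has an inexpensive gradient.}

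Existence was settled by Schoenberg \cite{Schoenberg}. A regular $n$-simplex with vertices in $\Z^n$ exists if and only if $n+1$ is an odd square, a multiple of $4$, or a sum of two squares congruent to $2$ modulo $4$. We call such $n$ \emph{admissible}. Other proofs appear in \cite{Macdonald,Pelling}, and the case $n=3$ is treated completely in \cite{Ionascu}. Recently Kominers \cite{Kominers} found all squared edge lengths that occur for \emph{rational} vertices, and Swanepoel \cite{Swanepoel} treated general fields. These results describe the squared edge length of an integer simplex only up to a rational square, so they do not determine its least value; the integral problem is explicitly left aside in \cite{Kominers}. For cubes the rational and integral problems have the same answer \cite{BR}. For simplexes they turn out to be very different.

The smallest explicit families that we have found in the literature are the aligned simplex, with squared edge length $2(\sqrt{n+1}-1)^2$, and the simplex obtained from a Hadamard matrix, with squared edge length $(n+1)/2$. Both grow linearly with $n$. We show that in even dimensions the true order is $\sqrt n$.

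\subsection{Contributions}
The main results are the following, in the order in which they appear.
\begin{enumerate}
\item \textbf{A lower bound in every dimension.} The squared edge length is at least $2\delta(\sigma-1)$, where $n+1=\delta\sigma^2$ as in \eqref{E_delta}. (See Section~\ref{S_Lower}.)
\item \textbf{The smallest simplex in every even dimension.} The bound is attained for every admissible even $n$, where it equals $2(\sqrt{n+1}-1)$. For odd $n$ it is attained exactly when $\sigma-1$ is a nonzero square. In all these cases the gradient costs $\oo(n\log n)$ operations. (See Section~\ref{S_Main}.)
\item \textbf{Two kinds of smallest simplex.} In even dimensions there are at most two possibilities for the centroid of a smallest simplex, up to symmetries of the lattice. The second occurs if and only if there is a projective plane of order $\sqrt{n+1}-1$. (See Section~\ref{S_Planes}.)
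\item \textbf{An upper bound in every dimension.} A squared edge length of $\oo(\delta\sigma^{3/2})$ is always possible, again with an $\oo(n\log n)$ gradient. (See Section~\ref{S_Upper}.)
\end{enumerate}
We do not obtain the exact minimum for every odd $n$. Section~\ref{S_Obstacles} shows that doing so would decide the existence of Hadamard matrices of order $4d$ for all odd squarefree $d$.

\subsection{Paper Outline}
Section~\ref{S_Prelim} fixes the notation and collects some known facts. The lower bound and the construction that attains it are in Section~\ref{S_Construct}. Section~\ref{S_Ext} describes the extremal simplexes further and treats the remaining odd dimensions. Examples are given in Section~\ref{S_Num}, and Section~\ref{S_Concl} concludes.

\section{Notation and Preliminaries}\label{S_Prelim}

\subsection{Notation}
Throughout, $n\ge2$ is admissible and $N=n+1$. The vector of ones is $e$, and $e_j$ is the $j$th column of $I$. The indicator row vector of an index set $P$ is $\mathbf 1_P$. We write $E_{c,q}=I_c\otimes e^T$ for the $c\times cq$ matrix whose rows are the indicators of $c$ consecutive blocks of length $q$.

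A simplex is identified with the matrix $X=\mat{x_1&\dots&x_N}$ of its vertices. Its centroid is $x_0=Xe/N$, and its arms are the columns of $Y=X-x_0e^T$.

\begin{definition}
A regular simplex has \emph{size} $m$ if its squared edge length is $2m$. It is an \emph{integer} regular simplex if $X\in\Z^{n\times N}$. The least size of an integer regular simplex in $\R^n$ is denoted by $\mu(n)$.
\end{definition}

The size of an integer regular simplex is an integer, because it equals $(x_2-x_1)^T(x_3-x_1)$. We use the two factorizations
\begin{equation}\label{E_delta}
 N=ds^2=\delta\sigma^2,
\end{equation}
where $d$ is squarefree, and $\delta$ is as small as possible subject to $\delta\equiv N\pmod 2$. Thus $(\delta,\sigma)=(d,s)$ unless $d$ is odd and $s$ is even, in which case $(\delta,\sigma)=(4d,s/2)$. If $n$ is even then $\delta=1$ and $\sigma=\sqrt{n+1}$ is odd.

Operation counts refer to real arithmetic after the function values are known. They exclude set-up work that depends only on $n$.

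\subsection{Technical Preliminaries}

\begin{definition}
A \emph{$q$-similarity of order $k$} is a matrix $T\in\Z^{k\times k}$ with $TT^T=qI$. The pair $(q,k)$ is \emph{compatible} if at least one of the following holds:
\begin{itemize}
\item[(C1)] $k$ is a multiple of $4$;
\item[(C2)] $k$ is even and $q$ is a sum of two squares;
\item[(C3)] $q$ is a square.
\end{itemize}
\end{definition}

If $(q,k)$ is compatible then there is a block diagonal $q$-similarity of order $k$, with equal blocks of order $4$, $2$ or $1$ (see \cite{BR}). The blocks represent multiplication by an integer quaternion, a Gaussian integer or an integer.

We need three special similarities. Two are the Hadamard matrices
\[
 H_2=\mat{1&1\\1&-1},\qquad H_4=H_2\otimes H_2 .
\]
The third is due to Paley \cite{Paley}. Let $p$ be an odd prime power, let $\chi$ be the quadratic character of the field with $p$ elements, and let $J_p$ have entries $\chi(u-v)$. Then
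\begin{equation}\label{E_Paley}
 C_p=\mat{0&e^T\\e&J_p}
\end{equation}
is a $p$-similarity of order $p+1$. Multiplication by $J_p$ is a convolution, so $C_p$ can be applied in $\oo(p\log p)$ operations by a fast Fourier transform.

\subsection{Simplex Gradients}

Let $f_j=f(x_j)$, let $\ffp=(f_1,\dots,f_N)^T$, and let $\bar f=e^T\ffp/N$. The simplex gradient $g$ is the gradient of the affine function that takes the value $f_j$ at each $x_j$. The following standard facts are stated in the form used below; compare \cite[Section~4.1]{CT}.

\begin{lemma}\label{L_regular}
For $X\in\R^{n\times N}$ and $m>0$ the following are equivalent:
\begin{itemize}
\item[(a)] $X$ is a regular simplex of size $m$;
\item[(b)] $Y^TY=m(I-ee^T/N)$;
\item[(c)] $XX^T=mI+Nx_0x_0^T$, that is, $YY^T=mI$.
\end{itemize}
In this case $h^2=mn/N$ and
\begin{equation}\label{E_grad}
 g=\tfrac1m X(\ffp-\bar fe).
\end{equation}
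\end{lemma}
\begin{proof}
Since $Ye=0$, the matrix $Y^TY$ determines, and is determined by, the distances between the vertices. This gives the equivalence of (a) and (b). The $n$ rows of $Y$ lie in the $n$-dimensional space $e^\perp$, and (b) and (c) both say that the rows of $Y/\sqrt m$ form an orthonormal basis of that space. The radius is read from the diagonal of (b). Finally, the vector in \eqref{E_grad} is $Y\ffp/m$, so $Y^Tg=\ffp-\bar fe$ by (b). These are the interpolation conditions.
\end{proof}

\section{Constructing the smallest simplex}\label{S_Construct}

By Lemma~\ref{L_regular}(c), a simplex can be studied one coordinate at a time, through the rows of $X$. This gives a lower bound, and the case of equality suggests the construction.

\subsection{Position of the centroid}\label{S_Lower}

Integer translations and sign changes of coordinates preserve integer regular simplexes. We may therefore assume that all components of $x_0$ lie in $[0,\frac12]$, and we then call $X$ \emph{reduced}.

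\begin{lemma}\label{L_centroid}
Let $X$ be a reduced integer regular simplex of size $m$, and put $a=sx_0$ and $r=X^Ta$.
\begin{itemize}
\item[(i)] The vector $a$ has integer components, with $0\le a_i\le s/2$.
\item[(ii)] For each $i$, the number $m-da_i(s-a_i)$ is even and nonnegative. It is zero only if row $i$ of $X$ consists of zeros and ones.
\item[(iii)] For all $j$ and $l$, the number $(r_j+r_l)/s-a^Ta/s^2-m/N$ is an integer.
\item[(iv)] If $n$ is odd then $m=dt^2$ for some integer $t$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\rho$ be the sum of row $i$. By Lemma~\ref{L_regular}(c), $\sum_jX_{ij}^2=m+\rho^2/N$. Hence $ds^2$ divides $\rho^2$, and as $d$ is squarefree, $a_i=\rho/(ds)$ is an integer. Moreover,
\[
 \sum_jX_{ij}(X_{ij}-1)=m+da_i^2-dsa_i .
\]
Each term on the left is even and nonnegative, which proves (ii). By Lemma~\ref{L_regular}(b), $(x_j-a/s)^T(x_l-a/s)+m/N$ is an integer, and expanding the product gives (iii). The edges $x_j-x_N$ form a square integer matrix with Gram matrix $m(I+ee^T)$, so $m^nN$ is a square. This gives (iv).
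\end{proof}

Part (iv) is well known \cite{Kominers,Swanepoel}. Part (ii) is the familiar formula for the shortest vectors in a coset of the root lattice $A_n$ in its dual \cite[Chapter~4]{SPLAG}.

\begin{theorem}\label{T_lower}
Every integer regular simplex has size $m\ge\delta(\sigma-1)$. If its centroid is an integer point then $m\ge N$.
\end{theorem}
\begin{proof}
Take $X$ reduced. If $a=0$ then $N$ divides $m$ by Lemma~\ref{L_centroid}(iii), and both claims follow. So let $a\ne0$. The function $u(s-u)$ increases on $[0,s/2]$, so (ii) gives $m\ge d(s-1)$. This is the result unless $d$ is odd and $s$ is even.

In the remaining case we must show that $m\ge2d(s-2)$, and we may assume $s\ge4$. If some $a_i\ge2$, this follows from (ii). Otherwise each $a_i$ is $0$ or $1$. By (ii), $a_i\equiv m\pmod2$ for all $i$, so $a=e$. Now $m=dt^2$ and $a^Ta=ds^2-1$, so (iii) with $l=j$ gives
\[
 t^2\equiv1+2sr_j\pmod{s^2}.
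\]
As $s$ is even, $t^2\equiv1\pmod{2s}$. Also $t^2\ge s-1>1$. Hence $m\ge d(2s+1)$.
\end{proof}

In particular, a centroid on the lattice forces $h\ge\sqrt n$. Any smaller simplex must use the freedom to place the centroid elsewhere.

\subsection{Similarities with prescribed rows}

If a Hadamard matrix of order $q$ is available then the rows of $E_{c,q}$ can be completed to a $q$-similarity. The next lemma does this without one, by allowing arbitrary integer entries. It treats one factor of $q$ at a time. A Paley block needs a spare coordinate, and taking the even factors last leaves room for it.

\begin{lemma}\label{L_rows}
Let $(q,k)$ be compatible and let $c\ge1$. Suppose that $k\ge cq$ if $q$ is even, and $k\ge2cq$ if $q$ is odd. Then there is a $q$-similarity $T$ of order $k$ whose first $c$ rows are $\mat{E_{c,q}&0}$. It can be applied to a vector in $\oo(k\log 2q)$ operations with $\oo(k)$ storage.
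\end{lemma}
\begin{proof}
Fix one of (C1)--(C3) that holds, and write $q=p_1p_2\cdots p_\ell$ with the odd factors first. Under (C1) the $p_i$ are primes. Under (C2) each $p_i$ is $2$, a prime congruent to $1$ modulo $4$, or the square of a prime congruent to $3$ modulo $4$. Under (C3) the $p_i$ are squares of primes. Put $q_i=p_1\cdots p_i$ and $q_0=1$.

Fix $i$, and let $p=p_i$ and $b=cq_{i-1}$. We claim that there is a $p$-similarity $S_i$ of order $k$ whose first $b$ rows are $\mat{E_{b,p}&0}$.

If $p$ is $2$ or $4$, take $b$ copies of $H_p$. They occupy $cq_i\le k$ coordinates. If $p$ is odd, take $b$ copies of $C_p$. They occupy $b(p+1)\le2cq_i$ coordinates, and this is at most $k$ because $q_i$ is an odd divisor of $q$.

Let $k'$ be the number of coordinates left over. Then $(p,k')$ is compatible. Under (C3) this is clear. Otherwise $k'$ is even, and $p$ is a sum of two squares unless it is a prime congruent to $3$ modulo $4$. That case arises only under (C1), and then $4$ divides both $k$ and $p+1$, and hence $k'$. Form the direct sum of the $b$ blocks and a block diagonal $p$-similarity of order $k'$. The first rows of the $b$ blocks are indicators of disjoint sets of size $p$, so a permutation of the rows and columns gives $S_i$.

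Since $E_{c,q_{i-1}}E_{b,p}=E_{c,q_i}$, induction shows that the first $c$ rows of $S_1\cdots S_i$ are $\mat{E_{c,q_i}&0}$. Take $T=S_1\cdots S_\ell$. The factor $S_i$ is specified by $\oo(p_i)$ numbers and explicit index maps, and it can be applied in $\oo(k\log p_i)$ operations. Summing over $i$ gives the stated costs.
\end{proof}

\subsection{The smallest simplex and its gradient}\label{S_Main}

When $\delta=d$, equality in Theorem~\ref{T_lower} forces some rows of $X$ to be indicators of sets of size $\delta\sigma$, any two of which share $\delta$ elements. The simplest such family is a sunflower, consisting of a common kernel and disjoint petals. A change of sign gives a second, slightly larger simplex, which is used in Section~\ref{S_Num}.

\begin{lemma}\label{L_sunflower}
Let $\sigma\ge2$ and $\varepsilon=\pm1$. Suppose that $n$ is even or that $\sigma-\varepsilon$ is a square. Then there is an integer regular simplex $X$ of size $m=\delta(\sigma-\varepsilon)$, which can be applied to a vector in $\oo(n\log n)$ operations with $\oo(n)$ storage.
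\end{lemma}
\begin{proof}
Put $c=\sigma+\varepsilon$, so that $\delta+cm=N$. Divide $\{1,\dots,N\}$ into consecutive blocks $K,P_1,\dots,P_c$, with $|K|=\delta$ and $|P_i|=m$. Suppose that $W\in\Z^{(n-c)\times N}$ satisfies
\begin{equation}\label{E_W}
 WW^T=mI,\qquad W\mathbf 1_K^T=0,\qquad W\mathbf 1_{P_i}^T=0\quad(i=1,\dots,c).
\end{equation}
Let the rows of $X$ be $\mathbf 1_{P_i}+\varepsilon\mathbf 1_K$ for $i=1,\dots,c$, followed by the rows of $W$. The first $c$ rows have sum $\delta\sigma$ and the others have sum zero. Hence
\begin{equation}\label{E_x0}
 x_0=\frac1\sigma\mat{e\\0},\qquad XX^T=\mat{mI+\delta ee^T&0\\0&mI}=mI+Nx_0x_0^T,
\end{equation}
and $X$ is regular of size $m$ by Lemma~\ref{L_regular}. It remains to find $W$.

Suppose that $n$ is even. Then $\delta=1$, $m$ is even, and $n=cm=\sigma^2-1$ is a multiple of $4$. Lemma~\ref{L_rows} gives an $m$-similarity of order $n$ whose first rows are $E_{c,m}$. Delete those rows and insert a zero first column to obtain $W$.

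Suppose that $n$ is odd and $\sigma-\varepsilon=t^2$. Then $\delta$ is even. The pair $(\delta,N)$ is compatible, because either $4$ divides $N$, or $N$, and with it $\delta=N/\sigma^2$, is a sum of two squares. Lemma~\ref{L_rows} therefore gives a $\delta$-similarity of order $N$ of the form
\begin{equation}\label{E_U}
 U=\mat{E_{\sigma^2,\delta}\\U'} .
\end{equation}
Since $n\ge2(\sigma^2-1)=2ct^2$, it also gives a $t^2$-similarity $T$ of order $n$ with first rows $\mat{E_{c,t^2}&0}$. The product $\operatorname{diag}(t,T)\,U$ is an $m$-similarity whose first $c+1$ rows are $t\mathbf 1_K,\mathbf 1_{P_1},\dots,\mathbf 1_{P_c}$. Its other $n-c$ rows satisfy \eqref{E_W}.

In both cases the costs follow from Lemma~\ref{L_rows}.
\end{proof}

Bordered arrays of Hadamard blocks have been used in a similar way to find integer solutions of the incidence equation of a projective plane; see \cite{Johnsen,Ryser}. We can now state the main result.

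\begin{theorem}\label{T_main}
Let $n\ge2$ be admissible.
\begin{itemize}
\item[(i)] If $n$ is even then $\mu(n)=\sqrt{n+1}-1$.
\item[(ii)] If $n$ is odd then $\mu(n)\ge\delta(\sigma-1)$, with equality if and only if $\sigma-1$ is a nonzero square.
\end{itemize}
In (i), and in the case of equality in (ii), the minimum is attained by a simplex whose gradient can be computed in $\oo(n\log n)$ operations with $\oo(n)$ storage.
\end{theorem}
\begin{proof}
Theorem~\ref{T_lower} gives the lower bounds. Lemma~\ref{L_sunflower} with $\varepsilon=1$ attains them in the stated cases, and \eqref{E_grad} gives the gradient. Conversely, equality in (ii) implies $\delta(\sigma-1)=dt^2>0$ by Lemma~\ref{L_centroid}(iv). Since $\delta/d$ is $1$ or $4$, the number $\sigma-1$ is a nonzero square.
\end{proof}

\begin{remark}\label{R_aligned}
Let $N=s^2$. In the aligned simplex of \cite{CT}, scaled to size $m$, the edges at $x_N$ are $\sqrt m\,(e_j-e/(s-1))$ for one of the two orientations and $\sqrt m\,(e_j+e/(s+1))$ for the other. They are integer vectors only if $\sqrt m$ is a multiple of $s-1$ or $s+1$, respectively. So the smallest aligned integer simplex has size $(s-1)^2$. For even $n$ this is exactly $\mu(n)^2$.
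\end{remark}

\subsection{Error bounds}

Let $n$ be even, and let $X$ be the simplex of Theorem~\ref{T_main}(i). The vertices of $\Delta X$ lie on the mesh $\Delta\Z^n$, and its radius satisfies $h<\Delta\sqrt{\sigma-1}<\Delta n^{1/4}$. By \eqref{E_x0}, its centroid is at distance $\Delta\sqrt{\sigma+1}/\sigma<h$ from the origin. Under the hypotheses of \eqref{E_CT}, the triangle inequality gives
\[
 \|\nabla f(0)-g\|_2\le L\Delta\Bigl(\tfrac12n^{3/4}+\frac{\sqrt{\sigma+1}}{\sigma}\Bigr).
\]
Thus $g$ can be used as an estimate at a mesh point, and the price of the displaced centroid is only $\oo(L\Delta n^{-1/4})$. For an aligned simplex on the mesh, or for any regular simplex with vertices and centroid on the mesh, the right-hand side of \eqref{E_CT} is at least of order $L\Delta n$. This comparison is among regular simplexes only. Forward differences, which use a simplex that is not regular, have the bound $\frac12L\Delta\sqrt n$.

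\section{Extensions}\label{S_Ext}

We first ask whether the sunflower is forced in even dimensions. We then turn to the odd dimensions that Theorem~\ref{T_main} does not settle.

\subsection{Smallest simplexes and projective planes}\label{S_Planes}

The following alternative resembles Deza's theorem that a large family of equal-sized sets with equal pairwise intersection sizes is a sunflower \cite{Deza}; see \cite{DF} for vectors with entries $0,\pm1$. Here the congruence in Lemma~\ref{L_centroid}(iii) takes the place of the assumption that the family is large.

\begin{theorem}\label{T_planes}
Let $n=s^2-1$ be even, and let $X$ be a reduced integer regular simplex of size $s-1$. Then every nonzero component of $x_0$ equals $1/s$, and their number is either $s+1$ or $s^2-s+1$. The first value occurs for every $s$. The second occurs if and only if there is a projective plane of order $s-1$.
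\end{theorem}
\begin{proof}
By Lemma~\ref{L_centroid}(ii), each $a_i$ is $0$ or $1$. Let $b$ be the number of ones; by Theorem~\ref{T_lower}, $b\ge1$. The corresponding rows of $X$ are indicators of sets of size $s$, which we call lines. Two lines meet in exactly one point, by Lemma~\ref{L_regular}(c), and $r_j$ is the number of lines through the point $j$. Lemma~\ref{L_centroid}(iii) reads
\[
 s(r_j+r_l)\equiv b+s-1\pmod{s^2}.
\]
So $b\equiv1\pmod s$, and all the $r_j$ are congruent modulo $s$.

Suppose that some point is on every line. Then every $r_j$ is congruent to $1$, so the lines cover all $s^2$ points. Hence $1+b(s-1)=s^2$ and $b=s+1$.

Otherwise each point $j$ misses some line. The lines through $j$ meet that line in distinct points, so $r_j\le s$. If the common residue of the $r_j$ were nonzero, they would all be equal, and $bs=s^2r_1$ would contradict $b\equiv1\pmod s$. Hence each $r_j$ is $0$ or $s$. Counting the lines that meet a fixed line gives $b=1+s(s-1)$, and counting incidences shows that exactly $b$ points are covered. The lines through any covered point cover all $b$ of these points. They therefore form a projective plane of order $s-1$.

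The first value occurs by \eqref{E_x0}. For the second, let $A$ be the incidence matrix of a plane of even order $q=s-1$. The Bruck--Ryser theorem \cite{BruckRyser} says that an order congruent to $1$ or $2$ modulo $4$ is a sum of two squares, so $(q,q)$ is compatible. By Lemma~\ref{L_rows} there is a $q$-similarity of order $q$ with first row $e^T$. Let $W$ consist of its other rows. Then $X=\operatorname{diag}(A,W)$ is $n\times N$. Since $AA^T=qI+ee^T$, $Ae=se$ and $We=0$, it satisfies Lemma~\ref{L_regular}(c) with $m=q$ and has the required centroid.
\end{proof}

\subsection{A simplex of size $\oo(\delta\sigma^{3/2})$}\label{S_Upper}

For odd $n$ the size must be $d$ times a square, which usually excludes the sunflower. Instead we rotate the simplex so that its coordinates have a small power of two as their denominator. Clearing a denominator $2^\lambda$ by scaling would multiply the size by $4^\lambda$. The first lemma shows that $2^\lambda$ is enough if the fractional parts come from only two vectors. Passing to integer coordinates at the cost of such a factor is studied for general lattices in \cite{CSV}.

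\begin{lemma}\label{L_round}
Let $k$ be even, and let $\Lambda$ be a subgroup of $\Q^k$ in which all inner products are integers. Suppose that $G=(\Lambda+\Z^k)/\Z^k$ is generated by two elements and that $2^\lambda G=0$. Then there is a $2^\lambda$-similarity $T$ with $T\Lambda\subseteq\Z^k$. It is a product of $\lambda$ matrices, each with two nonzero entries per row.
\end{lemma}
\begin{proof}
Use induction on $\lambda$, the case $\lambda=0$ being trivial. For $\lambda\ge1$, the map $x\mapsto2^\lambda x\bmod2$ on $\Lambda$ factors through $G$, so its image is spanned by two binary vectors $u$ and $v$. Since inner products in $\Lambda$ are integers, $u^Tu$, $u^Tv$ and $v^Tv$ are even. As $k$ is even, each of the four values of $(u_i,v_i)$ occurs for an even number of indices $i$.

Pair off indices having the same value, and let $S$ be the $2$-similarity that applies $H_2$ to each pair. For $x\in\Lambda$, paired entries of $2^\lambda x$ have equal parity, so $2^{\lambda-1}Sx\in\Z^k$. Inner products in $S\Lambda$ are integers. The group $(S\Lambda+\Z^k)/\Z^k$ is a quotient of $G$, because $S\Z^k\subseteq\Z^k$. Now apply the induction hypothesis to $S\Lambda$.
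\end{proof}

The rotation is built from the two vectors in the next lemma.

\begin{lemma}\label{L_vectors}
Let $\sigma$ be a sufficiently large integer, and let $M$ be the power of two with $2\sigma^{3/2}\le M<4\sigma^{3/2}$. There are integers $\kappa,\nu$ and vectors $y,z\in\{0,\pm1\}^{\sigma^2-1}$, each with $\oo(\sigma)$ nonzero entries, such that
\begin{gather}
 y^Ty=2\nu-1,\qquad e^Ty\equiv(\sigma-1)\nu+1\pmod M,\label{E_y}\\
 z^Tz=\kappa^2,\qquad e^Tz=\sigma\kappa-M,\qquad y^Tz=\kappa\nu-8M.\label{E_z}
\end{gather}
\end{lemma}
\begin{proof}
Choose an even $\kappa$ with $|\kappa-M/\sigma|\le1$. Then $B=\sigma\kappa-M$ is even, $|B|\le\sigma$, and
\[
 4\sigma-\oo(\sqrt\sigma)\le\kappa^2\le16\sigma+\oo(\sqrt\sigma).
\]
Among the numbers $(iM-1)/(\sigma-1)$ with $i\in\Z$, let $\nu'$ be nearest to $8M/\kappa$. Choose an even $\nu$ with $|\nu-\nu'|\le1$. Then $A=(\sigma-1)(\nu-\nu')$ is an odd integer, $|A|<\sigma$, and $A\equiv(\sigma-1)\nu+1\pmod M$. Also
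\[
 |\nu-8M/\kappa|\le\frac{M}{2(\sigma-1)}+1=\frac\kappa2+\oo(1).
\]
Hence $\nu=8\sigma+\oo(\sqrt\sigma)$, and the even integer $D=\kappa\nu-8M$ satisfies
\[
 |D|\le\tfrac12\kappa^2+\oo(\sqrt\sigma).
\]

Let $y$ have $2\nu-1$ entries $\pm1$ with sum $A$, and zeros elsewhere. For large $\sigma$, each sign occurs at least $7\sigma\ge|D|/2$ times. Select $|D|/2$ entries of each sign, and put $z_i=\operatorname{sign}(D)\,y_i$ at these positions. For large $\sigma$, the even number $\kappa^2-|D|$ is at least $\sigma\ge|B|$. So $z$ can be given $\kappa^2-|D|$ further entries $\pm1$, with sum $B$, outside the support of $y$. There is room for them because only $\oo(\sigma)$ positions are used. Setting all other entries of $z$ to zero gives \eqref{E_y} and \eqref{E_z}.
\end{proof}

The next proof uses the classical description of Euclidean lattices by null vectors of a Lorentzian form \cite[Chapter~26]{SPLAG}. It makes two successive changes of null vector, each with a denominator of order $M$. The purpose of the congruence in \eqref{E_y} is to stop these denominators from multiplying.

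\begin{lemma}\label{L_square}
There is an absolute constant $C$ such that, for every integer $\sigma\ge2$, some integer regular simplex in dimension $k=\sigma^2-1$ has a square size $t^2\le C\sigma^{3/2}$. Its matrix can be applied in $\oo(k\log k)$ operations.
\end{lemma}
\begin{proof}
For bounded $\sigma$, use the aligned simplex of Remark~\ref{R_aligned}. Otherwise take the data of Lemma~\ref{L_vectors}. Give $\Q^k\times\Q\times\Q$ the form
\[
 \langle(x,\xi,\tau),(x',\xi',\tau')\rangle=x^Tx'+\xi\xi'-\tau\tau',
\]
and put
\[
 w_0=(e,1,\sigma),\qquad w_1=(z,0,\kappa),\qquad w_2=(y,\nu-1,\nu).
\]
By \eqref{E_y} and \eqref{E_z}, $\langle w_i,w_i\rangle=0$ for each $i$, and
\begin{equation}\label{E_w}
 \langle w_0,w_1\rangle=-M,\qquad\langle w_1,w_2\rangle=-8M,\qquad\langle w_0,w_2\rangle\in M\Z.
\end{equation}
Define $\pi(x,\xi,\tau)=x-(\tau-\xi)y$. If $w=(x,\xi,\tau)$ is orthogonal to $w_2$, then $w-(\tau-\xi)w_2$ has the same square as $w$, and its last two coordinates are equal. Hence $\|\pi(w)\|_2^2=\langle w,w\rangle$ for such $w$.

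For $w$ orthogonal to $w_0$, define
\[
 w'=w+\frac{\langle w,w_1\rangle}{M}w_0,\qquad
 w''=w'+\frac{\langle w',w_2\rangle}{8M}w_1,\qquad
 \phi(w)=\pi(w'').
\]
By \eqref{E_w}, $w'$ is orthogonal to $w_1$ and $w''$ is orthogonal to $w_2$. Each step adds a null vector orthogonal to the current vector, so the linear map $\phi$ satisfies $\|\phi(w)\|_2^2=\langle w,w\rangle$. If $w$ is an integer vector, then $\langle w',w_2\rangle$ is an integer by the last part of \eqref{E_w}. Therefore
\begin{equation}\label{E_phi}
 \phi(w)\in\Z^k+\frac1{8M}(\Z u+\Z v),
\end{equation}
where $u=\pi(w_0)=e-(\sigma-1)y$ and $v=\pi(w_1)=z-\kappa y$.

The vectors $0$ and $(e_j,-1,0)$, for $j=1,\dots,k$, are orthogonal to $w_0$, and the difference of any two has square $2$. Their images under $\phi$ form a regular simplex $\Phi$ of size $1$, whose columns have integer inner products. The matrix $\Phi$ differs from $\mat{0&I}$ by a matrix of rank at most three.

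Choose four positions at which $y$ and $z$ both vanish. Let $S$ be the $4$-similarity that applies $H_4$ there and doubles the other coordinates. Then $Su$ and $Sv$ have a common zero coordinate. Let $\Lambda$ be the group generated by the columns of $S\Phi$, and let $2^\lambda$ be whichever of $8M$ and $16M$ is a square. By \eqref{E_phi}, $(\Lambda+\Z^k)/\Z^k$ is killed by $2^\lambda$. It lies in a finite abelian group with two generators, so it too has two generators.

If $k$ is even, apply Lemma~\ref{L_round} to $\Lambda$. If $k$ is odd, set aside the common zero coordinate, in which all vectors of $\Lambda$ are integers. The projection of $\Lambda$ to the other coordinates satisfies the hypotheses of Lemma~\ref{L_round}. Apply the lemma there, and multiply the remaining coordinate by $2^{\lambda/2}$. Either way we obtain a $2^\lambda$-similarity $T$ such that $TS\Phi$ is an integer regular simplex. Its size is the square $2^{\lambda+2}\le64M<256\sigma^{3/2}$, and it can be applied in $\oo(k\lambda)$ operations.
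\end{proof}

\begin{theorem}\label{T_upper}
There is an absolute constant $C$ such that, for every admissible $n\ge2$,
\[
 \delta(\sigma-1)\le\mu(n)\le C\delta\sigma^{3/2}.
\]
The upper bound is achieved by a simplex whose gradient costs $\oo(n\log n)$ operations.
\end{theorem}
\begin{proof}
By Theorem~\ref{T_main}, only the upper bound for odd $n$ remains. Let $X'$ be the simplex of Lemma~\ref{L_square}, with size $t^2$ and centroid $x_0'$. If $\sigma=1$, let $X'$ have no rows and take $t=1$. The matrix $U$ in \eqref{E_U} exists for every admissible odd $n$. Put
\[
 X=\mat{X'E_{\sigma^2,\delta}\\tU'}\in\Z^{n\times N}.
\]
Its centroid $x_0$ is $x_0'$ padded with zeros, and
\[
 XX^T=\operatorname{diag}(\delta X'X'^T,\ \delta t^2I)=\delta t^2I+Nx_0x_0^T .
\]
So $X$ is regular of size $\delta t^2$. The cost follows from \eqref{E_grad} and Lemmas~\ref{L_rows} and~\ref{L_square}.
\end{proof}

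\subsection{Two obstacles in odd dimensions}\label{S_Obstacles}

The first obstacle to an exact formula appears when $\sigma=1$. It is classical that a Hadamard matrix of order $N$ gives an integer regular simplex of size $N/4$: normalize the first row to $e^T$, delete it, and replace each $-1$ by $0$. In certain dimensions there is no other way to reach this size.

\begin{proposition}\label{P_Hadamard}
Let $\sigma=1$. If $N$ is squarefree then $\mu(n)=N$. Otherwise $N=4d$ with $d$ odd, and $\mu(n)$ is $N/4$ if a Hadamard matrix of order $N$ exists and $N$ if not.
\end{proposition}
\begin{proof}
The proof of Theorem~\ref{T_upper} gives $\mu(n)\le N$. If $s=1$, the centroid is an integer point by Lemma~\ref{L_centroid}(i), so $\mu(n)=N$ by Theorem~\ref{T_lower}. If $N=4d$, the only possible smaller size is $d$, by Lemma~\ref{L_centroid}(iv). For a reduced simplex of that odd size, Lemma~\ref{L_centroid}(ii) forces $a=e$ and all entries of $X$ to be $0$ or $1$. Then $2Y$ together with the row $e^T$ is a Hadamard matrix.
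\end{proof}

Together with Theorem~\ref{T_upper}, this shows that $\mu(n)/n\to0$ along a sequence of admissible dimensions if and only if $\sigma\to\infty$.

The second obstacle concerns the exponent of $\sigma$. Call a simplex \emph{nearly centred} if its centroid is within distance $1/\sqrt2$ of an integer point. For every odd $s\ge3$, \eqref{E_x0} gives a nearly centred simplex with $s^2$ vertices and size $s-1$. Nothing comparable exists for most even $s$.

\begin{proposition}\label{P_near}
Fix $\theta<6/5$. For all even $s$ outside a set of density zero, every nearly centred integer regular simplex in dimension $s^2-1$ has size greater than $s^\theta$.
\end{proposition}
\begin{proof}
Suppose that such a simplex has size $m\le s^\theta$, with $s$ large enough that $m\le N/8$. Translate it so that $\rho=x_0^Tx_0\le\frac12$. The vector $u=Y^Tx_0$ satisfies $e^Tu=0$ and $u^Tu=m\rho$. Put $b_j=u_j+(\rho-m/N)/2$. Lemma~\ref{L_regular}(b) gives
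\[
 X^TX=mI+be^T+eb^T,
\]
so $b_j+b_l\in\Z$ for all $j$ and $l$. Some $j$ has $|u_j|\le\sqrt{m\rho/N}\le\frac14$. For that $j$ we have $|b_j|<\frac12$, so $b_j=0$. Hence $b$ is an integer vector.

Let $S=e^Tb=(N\rho-m)/2$ and $Q=b^Tb=m\rho+S^2/N$. Then $|S|\le Q$ and $NQ=(m+S)^2$. So $m+S=s\kappa$ and $Q=\kappa^2$ for an integer $\kappa$. Since $m+S=(N\rho+m)/2$, we have $0<\kappa<s/2$. It follows that
\[
 |m-s\kappa|\le\kappa^2\qquad\text{and}\qquad1\le\kappa\le2m/s .
\]
For even $s$, the size $m$ is a square by Lemma~\ref{L_centroid}(iv). If $R\le s\le2R$, there are thus $\oo(R^{\theta/2})$ choices of $m$ and $\oo(R^{\theta-1})$ choices of $\kappa$. Each pair allows at most $2\kappa+1$ values of $s$. The total is $\oo(R^{5\theta/2-2})=o(R)$.
\end{proof}

\section{Numerical example}\label{S_Num}

Let $n=8$, so that $\sigma=3$ and $\mu(8)=2$. The construction of Lemma~\ref{L_sunflower} gives the nine vertices
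\[
 x_1=e_1+e_2+e_3+e_4,\qquad x_{2i}=e_i+e_{i+4},\qquad x_{2i+1}=e_i-e_{i+4}\quad(i=1,\dots,4).
\]
All edges have length $2$, the centroid is $x_1/3$, and the radius is $4/3$. Formula \eqref{E_grad} becomes
\[
 g_i=\tfrac12(f_1+f_{2i}+f_{2i+1}-3\bar f),\qquad g_{i+4}=\tfrac12(f_{2i}-f_{2i+1}).
\]
As a check, take the linear function with gradient $(1,2,\dots,8)^T$. Then $f_1=10$, $f_{2i}=2i+4$, $f_{2i+1}=-4$ and $\bar f=10/3$, and the gradient is recovered exactly.

Table~\ref{Tab} compares some minima with the earlier constructions. The entries for $n=17$ and $n=89$ use Lemma~\ref{L_sunflower} with $\varepsilon=-1$; they are minimal by Theorem~\ref{T_lower} and Lemma~\ref{L_centroid}(iv). The other entries come from Theorem~\ref{T_main}.

\begin{table}[ht]\centering
\begin{tabular}{l|rrrrrrrrrr}
$n$&8&17&24&48&49&80&89&99&399&10200\\\hline
aligned&4&--&16&36&--&64&--&81&361&10000\\
Hadamard&--&--&--&--&--&--&--&25&100&--\\
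$\mu(n)$&2&8&4&6&8&8&40&16&36&100
\end{tabular}
\caption{Sizes of integer regular simplexes. A dash means that the construction does not apply.}\label{Tab}
\end{table}

Hadamard matrices exist for all multiples $N$ of $4$ up to $96$, and in this range Theorem~\ref{T_lower} and Lemma~\ref{L_centroid}(iv) show that $\mu(n)=N/4$. With Proposition~\ref{P_Hadamard} and Table~\ref{Tab}, this determines $\mu(n)$ for every admissible $n$ with $2\le n\le96$. It also shows that $n=99$ is the first dimension in which a Hadamard simplex is not the smallest.

\section{Conclusion}\label{S_Concl}

A simplex gradient does not use the function value at the centroid, so only the vertices need lie on the mesh. We have shown that this freedom reduces the least radius of an integer regular simplex to order $n^{1/4}$ in every admissible even dimension, where the least squared edge length is exactly $2(\sqrt{n+1}-1)$. The gradient of the smallest simplex costs at most a logarithmic factor more than that of the aligned simplex. In odd dimensions we obtained a lower bound together with all its cases of equality, and an upper bound that is within a factor $\oo(\sqrt\sigma)$ of the minimum.

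\subsection{Future Work}

The main open question is the order of $\mu(n)$ for odd $n$ with $\sigma$ large. Proposition~\ref{P_near} shows that a general bound $\oo(\delta\sigma)$ would need simplexes that are not nearly centred. The projective planes of Theorem~\ref{T_planes} give such simplexes in even dimensions, and we do not know whether comparable ones exist in most odd dimensions. It would also be useful to know whether a smallest simplex can always be chosen with an $\oo(n)$ gradient.

\end{document}
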